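# The Capacity of Channels with Nonresonantly Sampled Ergodic Cyclostationary Interference and Thermal Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Shlezinger, Abakasanga, Dabora and Eldar expressed the capacity of a channel with asynchronously sampled, memoryless, Gaussian cyclostationary noise as the limit inferior of a particular sequence of synchronous capacities. We remove both the Gaussian and the memoryless assumption. Our noise is white Gaussian thermal noise plus any ergodic, strictly cyclostationary interference with càdlàg paths and a square-integrable peak over one period.

We construct a continuous function of the sampling ratio that equals capacity, for every sampling offset, outside an explicit countable set of resonant ratios. At every ratio, resonant or not, this function is the limit of the capacities at nearby ratios. For weakly mixing interference, every irrational ratio is nonresonant and the strong converse holds there.

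We then drop the assumption that the terminals know the sampling clock. When the ratio lies in a short interval $J$ around a nonresonant value, the transmitter's gain from knowing the clock has a threshold at $\log_2(n|J|)+O(1)$ bits per block of length $n$. For interference with a finite range of dependence, the same threshold holds for feedback when neither terminal knows the clock.

## I. Introduction

Interference produced by a digital transmitter has periodic statistics, and the receiver that suffers from it runs on a separate oscillator. The ratio $\alpha$ of the sampling interval to the period of the interference may therefore be irrational. This is called asynchronous sampling.

Shlezinger, Abakasanga, Dabora and Eldar [1, Thm. 2] treated independent Gaussian noise samples with a continuous, positive, periodic variance. For irrational $\alpha=1/(p+\epsilon)$, they identified capacity with $\liminf_r C_r$, where $C_r$ is the capacity at the rational ratio $1/(p+\lfloor r\epsilon\rfloor/r)$. Dabora and Abakasanga [2] obtained limiting expressions for Gaussian noise with finite memory, under further conditions on its correlation function. Gaussian source coding counterparts appear in [3], [4].

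Coding theorems without Gaussianity are available for stationary channels under suitable memory conditions [5], [6], and the study of almost periodic channels goes back to Jacobs [7]. These theorems concern a fixed channel. Comparing two sampling ratios is a different problem, because the two sequences of sampling instants drift apart however close the ratios are.

Two restrictions remain in [1], [2]. First, the noise is Gaussian with finite memory, whereas modulated interference is in general non-Gaussian and may have long memory. Second, the code is designed for one exact irrational ratio. This paper addresses both.

Our first main result, Theorem 2, applies to thermal noise plus any ergodic cyclostationary interference that satisfies mild path conditions. It needs no mixing rate and no restriction on the power. It replaces the limit inferior of [1] by a limit, which holds along every approximating sequence and uniformly in the offset. The limit equals capacity unless a harmonic of the sampling frequency is an eigenfrequency of the interference. We show by example that this exception is real and can occur at any prescribed irrational ratio.

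Our second main result, Theorem 3, determines how much the transmitter must learn about the clock when the ratio lies in a short interval $J$ around a nonresonant value. If it is told one of $K$ labels, the full rate is approached when $K\gg n|J|$, while the labels are asymptotically useless when $K\ll n|J|$. To our knowledge this is new even for the model of [1].

The main obstacle is that ergodicity alone gives no control that is uniform in $\alpha$. We obtain such control from an entropy estimate for blocks of samples and from a spectral estimate for averages along sampling grids.

Section II sets up the model. Section III states and discusses the results, Section IV gives examples, and Section V concludes. The appendices contain the proofs.

Logarithms are natural unless a base is shown. We write $\mathbb T=\mathbb R/\mathbb Z$, $e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $a^+=\max(a,0)$. Entropy, differential entropy, mutual information and divergence are $H$, $h$, $I$ and $D$. The Euclidean norm is $\|\cdot\|$, the $L^2$ norm of a random variable is $\|\cdot\|_2$, and $\mathbf N$ is a standard Gaussian vector independent of the other variables.

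## II. Problem Formulation

### A. Cyclostationary Interference

Time is measured in periods of the interference $W=(W(t))_{t\in\mathbb R}$. Let $S$ be the unit shift on path space, so that $W(t)\circ S=W(t+1)$. We assume throughout:

- **AS1.** $S$ preserves the law of $W$ and is ergodic.
- **AS2.** The paths are real and càdlàg (right-continuous with left limits), and $v=\mathbb E\sup_{0\le t\le1}W(t)^2<\infty$.

We call $W$ *weakly mixing* if $m^{-1}\sum_{|k|<m}|\mathrm{Cov}(f\circ S^k,g)|\to0$ for all $f,g\in L^2$. It has *finite range* $d$ if, for every $t$, the families $\{W(s):s\le t\}$ and $\{W(s):s>t+d\}$ are independent. Finite range implies weak mixing. For example, linear modulation of i.i.d. finite-variance symbols by compactly supported càdlàg pulses satisfies AS1–AS2 and has finite range.

### B. Sampling and Resonance

A *clock* is a pair $(\alpha,\phi)$ consisting of a ratio $\alpha>0$ and an offset $\phi$, which matters only modulo 1. The channel is
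$$
Y[i]=x[i]+Z[i],\qquad Z[i]=W(\phi+i\alpha)+N[i],\qquad 0\le i<n. \tag{1}
$$
The thermal noise $N[i]$ is i.i.d. Gaussian and independent of $W$. Its variance may be any positive number, which we scale to 1. Each codeword satisfies $\|x\|^2\le nP$, where $P>0$.

Let $\Lambda$ be the set of real $\xi$ for which $u\circ S=e(\xi)u$ has a nonzero solution $u\in L^2$. We use three standard facts [8, Ch. 1 and 3]. Eigenfunctions have constant modulus. The set $\Lambda$ is a countable group containing $\mathbb Z$. Finally, $\Lambda=\mathbb Z$ under weak mixing.

**Definition 1 (Resonance).** A ratio $\alpha$ is *resonant* if $k/\alpha\in\Lambda$ for some integer $k\ge1$.

The resonant ratios are countable and include the rationals. Under weak mixing they are exactly the rationals. Since $\Lambda$ is a group, positive integer multiples of a nonresonant ratio are nonresonant.

### C. Definitions

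**Definition 2 (Known clock).** A rate $R$ is *achievable* if there are codes with $M_n$ equiprobable messages, $\liminf n^{-1}\log M_n\ge R$, and error probability tending to zero. The supremum of achievable rates is $C(\alpha,\phi)$. The *strong converse* holds if $\limsup n^{-1}\log M_n\le C(\alpha,\phi)$ along every sequence of codes with $n\to\infty$ and success probability bounded away from zero.

**Definition 3 (Uncertain clock).** Let $J\subset(0,\infty)$ be a compact interval. Neither terminal is given the clock, and the error probability is the supremum over clocks in $J\times\mathbb T$.

- In a *$K$-label code*, a helper who knows only the clock gives the encoder one of $K$ labels.
- In a *$K$-feedback code*, there is no helper. At times fixed in advance, the receiver noiselessly returns symbols computed from its past observations. The product of their alphabet sizes is at most $K$.

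For $\kappa\ge0$, the corresponding capacities with $K=1+\lfloor\kappa n|J|\rfloor$ are $C_{\rm lab}(J,\kappa)$ and $C_{\rm fb}(J,\kappa)$.

## III. Capacity of Channels with Sampled Cyclostationary Interference

### A. Block Entropy Limits

Fix an integer $L\ge1$. Put $\mathbf W_{t,\alpha}=(W(t+i\alpha))_{0\le i<L}$, and let $p_{t,\alpha}$ be the density of $\mathbf W_{t,\alpha}+\mathbf N$. Cut the sequences in (1) into blocks $\mathbf X_j,\mathbf Y_j,\mathbf Z_j$ of length $L$. Block $j$ starts at time $t_j=\phi+jL\alpha$, so $\mathbf Z_j$ has density $p_{t_j,\alpha}$. The dependence between blocks is measured by
$$
\eta_L(\alpha)=\sup_{m,\phi}\frac1{mL}\Big[\sum_{j<m}h(\mathbf Z_j)-h(\mathbf Z_0,\dots,\mathbf Z_{m-1})\Big]. \tag{2}
$$

Call $(\Theta,\mathbf X)$ *admissible* if $\Theta$ is uniform on $\mathbb T$, $\mathbf X\in\mathbb R^L$, and $\mathbb E\|\mathbf X\|^2\le LP$. Given the pair, let $\mathbf Z$ have density $p_{\Theta,\alpha}$, and set
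$$
I_\alpha(\Theta,\mathbf X)=\frac1L I(\mathbf X;\mathbf X+\mathbf Z\mid\Theta).
$$
Let $A_L(\alpha)$ be the supremum of $I_\alpha$ over admissible pairs. Let $B_L(\alpha)$ be the supremum over admissible pairs in which $\mathbf X$ is independent of $\Theta$. Both are at most $\frac12\log(1+P)$. Define
$$
\overline C(\alpha)=\sup_LA_L(\alpha),\qquad \underline C(\alpha)=\sup_LB_L(\alpha).
$$

**Theorem 1.** *Assume AS1–AS2.*

*(a) As $L\to\infty$, $\eta_L\to0$ uniformly on bounded sets of ratios. If $W$ has finite range $d$, then*
$$
\eta_L(\alpha)\le\frac{\lfloor d/\alpha\rfloor}{2L}\log(1+v).
$$

*(b) The functions $\overline C$ and $\underline C$ are continuous on $(0,\infty)$, and for every $L$,*
$$
A_L\le\overline C\le A_L+\eta_L,\qquad B_L\le\underline C\le B_L+\eta_L .
$$

*Proof.* See Appendix A. ∎

### B. Capacity Characterization for a Known Clock

**Theorem 2.** *For the channel (1) under AS1–AS2, the following hold.*

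*(a) For every $\alpha>0$,*
$$
\lim_{\alpha'\to\alpha,\ \alpha'\ne\alpha}\ \sup_\phi\big|C(\alpha',\phi)-\overline C(\alpha)\big|=0 .
$$

*(b) If $\alpha$ is nonresonant, then $C(\alpha,\phi)=\overline C(\alpha)$ for every $\phi$. Consequently,*
$$
C(\alpha,\phi)=\lim_{r\to\infty}C(\alpha_r,\phi_r)\quad\text{for all }\alpha_r\to\alpha\text{ and all }\phi_r. \tag{3}
$$

*(c) If $W$ is weakly mixing, then (b) and the strong converse hold at every irrational $\alpha$ and every $\phi$.*

*Proof.* See Appendix B. The direct part combines a blockwise decoding metric with a law of large numbers that is uniform over nearby clocks. The converse extracts an admissible pair from any good sequence of codes, and Theorem 1 bounds the cost of cutting the channel into blocks. ∎

### C. Capacity Characterization for an Uncertain Clock

**Theorem 3.** *Assume AS1–AS2 and let $\alpha$ be nonresonant. Let $J_r\ni\alpha$ be compact intervals with $0<|J_r|\to0$. Then*
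$$
\lim_{r\to\infty}C_{\rm lab}(J_r,\kappa_r)=
\begin{cases}
\overline C(\alpha)&\text{if }\kappa_r\to\infty,\\[2pt]
\underline C(\alpha)&\text{if }\kappa_r\to0 .
\end{cases}
$$
*If $W$ has finite range, the same holds for $C_{\rm fb}$.*

*Proof.* See Appendix C. By Parseval's identity, a codeword can be correlated with the phase of the interference only for a set of ratios of measure $O(1/n)$. Conversely, a grid of $O(n|J|)$ clocks contains one that follows the true phase over the whole block. ∎

### D. Discussion

For the model of [1], all the quantities above are explicit.

**Corollary 1.** *Let the noise samples be independent zero-mean Gaussians with variances $\sigma^2(\phi+i\alpha)$, where $\sigma^2$ is 1-periodic, càdlàg and bounded away from zero. At every irrational $\alpha$, all conclusions of Theorems 2 and 3 hold with*
$$
\overline C=\frac12\int_0^1\Big(\log\frac{\Delta}{\sigma^2(t)}\Big)^+dt,\qquad
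\underline C=\frac12\int_0^1\log\Big(1+\frac P{\sigma^2(t)}\Big)dt,
$$
*where $\int_0^1(\Delta-\sigma^2(t))^+dt=P$. Moreover, $\underline C<\overline C$ unless $\sigma^2$ is constant.*

*Proof.* Scale so that $\sigma^2\ge1$. Take $0<d<\alpha$, a two-sided Brownian motion $\mathsf B$, and
$$
G(t)=d^{-1/2}\big(\mathsf B(t+d)-\mathsf B(t)\big). \tag{4}
$$
Then $W=\sqrt{\sigma^2-1}\,G$ satisfies AS1–AS2 and has range $d$. It gives the required noise at every ratio above $d$.

At those ratios $\eta_1=0$, so $\overline C=A_1$ and $\underline C=B_1$. Gaussian inputs maximize both quantities, which gives the formulas. The optimal power allocation $(\Delta-\sigma^2)^+$ is unique almost everywhere, and it equals $P$ only when $\sigma^2$ is constant. ∎

Thus (3) contains the capacity formula of [1, Thm. 2]. The two integrals have the same form as the capacities of a fading channel with and without state information at the transmitter [9].

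Theorem 2(a) also describes the spikes seen numerically in [1]. On a compact interval of ratios, capacity differs from the continuous curve $\overline C$ by more than a given positive amount at only finitely many ratios, whatever the offset.

In general $\overline C$ is a multi-letter quantity. For finite-range interference, Theorem 1 approximates it with an explicit $O(1/L)$ error. Our model requires a white noise component, so it does not formally contain every Gaussian model in [2].

The authors of [1] suggest designing for the asynchronous capacity as protection against clock errors. Theorem 3 shows that this rate itself requires the transmitter to follow the clock. With $o(n)$ possible labels or feedback transcripts, the whole water-filling gain is lost, however short the interval of uncertainty is. The converse uses only the offset $\phi=0$, so knowing the initial offset does not help.

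## IV. Examples and Discussion

### A. The Value of Clock Information

Let $P=1$, and let $\sigma^2$ equal 5 on three quarters of the period and 0.2 on the rest. Then $\Delta=4.2$, and in bits per sample
$$
\overline C=\tfrac18\log_2 21\approx0.549,\qquad
\underline C=\tfrac38\log_21.2+\tfrac18\log_26\approx0.422 .
$$
About 23% of the rate depends on a description of the clock whose length is logarithmic in the blocklength.

### B. The Role of the Assumptions

None of the following three hypotheses can be deleted from (3). Fix an irrational $\alpha$ and the process $G$ of (4). Let $b$ be continuous and 1-periodic, with $b^2$ nonconstant. Put
$$
C_-=\tfrac12\log\Big(1+\frac P{1+\max b^2}\Big),\qquad
C_+=\tfrac12\log\Big(1+\frac P{1+\int_0^1b^2}\Big),
$$
so that $C_-<C_+$.

*Nonresonance.* Let $W(t)=b(t/\alpha+\Psi)G(t)$, with $\Psi$ uniform and independent of $G$. This is a factor of the product of an irrational rotation and a mixing system, so it is ergodic.

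At ratio $\alpha$, the noise given $\Psi$ is white Gaussian with variance $1+b^2(\phi/\alpha+\Psi)$. Hence $C(\alpha,\phi)\le C_-$. On the other hand, Gaussian noise is the worst noise of given power for a Gaussian input, so $\overline C(\alpha)\ge A_1(\alpha)\ge C_+$. The synchronous capacities therefore converge to a value strictly above the asynchronous capacity.

*Ergodicity.* Take rational $\alpha_r\to\alpha$ with $\alpha_r>d$. Choose $r$ at random, giving each value positive probability, and use the preceding process with $\alpha_r$ in place of $\alpha$. Then $C(\alpha_r,\phi)\le C_-$ for every $r$.

At ratio $\alpha$, each component gives stationary ergodic noise of power $1+\int b^2$. For every such noise, Gaussian random codes with nearest-neighbor decoding have vanishing error at rates below $C_+$ [10]. Dominated convergence over the components gives $C(\alpha,\phi)\ge C_+$.

*Thermal noise.* Delete $N$, and let $W$ be stationary Gaussian with a flat spectrum on $1/(2\alpha)\le|f|\le1/\alpha$. At ratio $\alpha$ the samples are i.i.d. and capacity is finite. At every slightly larger ratio, the aliased spectrum vanishes near the normalized frequency $1/2$, and capacity is infinite.

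## V. Conclusions

In the presence of thermal noise and under AS1–AS2, capacity at a nonresonant ratio is the limit of synchronous capacities, without Gaussianity and without a bound on the memory. Near such a ratio, the gain from adapting to the phase of the interference has a threshold at $\log_2(n|J|)+O(1)$ bits of clock information. We have not evaluated capacity at the resonant ratios themselves, nor the capacities of Definition 3 at a fixed positive $\kappa$.

## Appendix A: Proof of Theorem 1

By AS2 and dominated convergence, $t\mapsto W(t)$ is càdlàg as a map into $L^2$. This has the following consequence, which we use repeatedly.

**(R)** The map $t\mapsto W(t)$ sends bounded intervals to totally bounded subsets of $L^2$. For each $\alpha$ and all but countably many $\theta$, the map $(t,\alpha')\mapsto\mathbf W_{t,\alpha'}$ is $L^2$-continuous at $(\theta,\alpha)$.

The next lemma is a form of the Wasserstein continuity of entropy; see [11] for estimates of this type. We include a short proof.

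**Lemma A.1.** *If $\mathbf U,\mathbf V\in\mathbb R^n$ are square-integrable and $\mathbb E\|\mathbf U-\mathbf V\|^2\le n\delta^2$, then $|h(\mathbf U+\mathbf N)-h(\mathbf V+\mathbf N)|\le n\delta$.*

*Proof.* Assume $\delta>0$ and put $s=\delta/(1+\delta)$. Split $\mathbf N=\mathbf N_1+\mathbf N_2$ into independent white Gaussian parts of variances $1-s$ and $s$. Data processing and the bound for parallel channels give
$$
\begin{aligned}
I(\mathbf V;\mathbf V+\mathbf N)&\le I(\mathbf U;\mathbf U+\mathbf N_1)+I(\mathbf V-\mathbf U;\mathbf V-\mathbf U+\mathbf N_2)\\
&\le I(\mathbf U;\mathbf U+\mathbf N)-\tfrac n2\log(1-s)+\tfrac n2\log(1+\delta^2/s).
\end{aligned}
$$
The second step uses $h(\mathbf U+\mathbf N_1)\le h(\mathbf U+\mathbf N)$. The last two terms sum to $\frac n2\log(1+2\delta+2\delta^2+\delta^3)\le n\delta$. Exchanging $\mathbf U$ and $\mathbf V$ completes the proof. ∎

**Part (a).** Fix $\delta>0$ and consider $\alpha\le\alpha_{\max}$. There are points $0=s_0<\dots<s_r=1$ and a finite-valued quantizer $q$ such that $\|W(t)-q(W(s_i))\|_2\le\delta$ for $t\in[s_i,s_{i+1})$. For such $t$ and $k\in\mathbb Z$, put $W'(k+t)=q(W(k+s_i))$.

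On $[k,k+1)$, the process $W'$ is determined by $\Xi_k=(q(W(k+s_i)))_{i<r}$. The sequence $\Xi$ is stationary and finite-valued. Let $H_\infty$ be its entropy rate.

By Lemma A.1, replacing $W$ by $W'$ changes the bracket in (2) by at most $2mL\delta$. The new bracket equals $\sum_jI(\mathbf Z'_j;\mathbf Z'_0,\dots,\mathbf Z'_{j-1})$.

Put $k_j=\lfloor t_j\rfloor$ and $\ell=\lceil L\alpha_{\max}\rceil$. Apart from independent thermal noise, block $j$ depends only on $\Xi_{k_j},\dots,\Xi_{k_j+\ell}$. The earlier blocks depend only on $\Xi_k$ with $k\le k_j$. Each term is therefore at most
$$
I(\Xi_0^\ell;\Xi_{-\infty}^0)=H(\Xi_0^\ell)-\ell H_\infty=o(L).
$$
This bound does not involve $m$, $\phi$ or $\alpha$. Hence $\limsup_L\sup_{\alpha\le\alpha_{\max}}\eta_L(\alpha)\le2\delta$, and $\delta$ is arbitrary.

Now suppose $W$ has range $d$. Removing the first $\min(L,\lfloor d/\alpha\rfloor)$ samples of a block leaves a vector independent of the earlier blocks. Each removed sample contributes at most $\frac12\log(1+v)$ to the mutual information, because its power is at most $1+v$ and it contains independent noise of variance 1. This gives the explicit bound.

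**Part (b).** We claim that for all $m$ and $L$,
$$
A_L\le A_{mL}\le A_L+\eta_L. \tag{A.1}
$$
For the left inequality, take an admissible pair with conditional laws $\mu_\theta$. Given $\Theta$, draw $m$ blocks independently with laws $\mu_{\Theta+jL\alpha}$. For independent inputs, the total mutual information is at least the sum of the blockwise informations.

For the right inequality, take an admissible pair of length $mL$. By (2), its conditional mutual information is at most $\sum_jI(\mathbf X_j;\mathbf Y_j\mid\Theta)+mL\eta_L$. Let $Q$ be an independent uniform block index and put $\Theta_Q=\Theta+QL\alpha$. The pair $(\Theta_Q,\mathbf X_Q)$ is admissible, and
$$
\frac1m\sum_jI(\mathbf X_j;\mathbf Y_j\mid\Theta)=I(\mathbf X_Q;\mathbf Y_Q\mid\Theta_Q,Q)\le I(\mathbf X_Q;\mathbf Y_Q\mid\Theta_Q)\le LA_L .
$$
The middle step holds because $\mathbf Y_Q$ is independent of $Q$ given $(\Theta_Q,\mathbf X_Q)$.

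From (A.1), $A_{L'}\le A_{LL'}\le A_L+\eta_L$ for every $L'$. This gives the bounds on $\overline C$. Both constructions preserve independence of input and phase, so the same bounds hold for $B_L$ and $\underline C$.

Finally, Lemma A.1 applied given $\Theta$ shows that, for every admissible pair,
$$
|I_\alpha-I_{\alpha'}|\le2\Big(\frac1L\int_0^1\mathbb E\|\mathbf W_{\theta,\alpha}-\mathbf W_{\theta,\alpha'}\|^2d\theta\Big)^{1/2}.
$$
By (R), the right side tends to zero as $\alpha'\to\alpha$. So $A_L$ and $B_L$ are continuous, and so are their locally uniform limits. ∎

## Appendix B: Proof of Theorem 2

Subsection A proves the law of large numbers. Subsections B and C prove the direct and converse bounds, in forms that also serve Theorem 3. Subsection D combines them.

### A. Averages along Sampling Grids

**Lemma B.1.** *Let $f(t)$ be a bounded, jointly measurable process with $f(t+1)=f(t)\circ S$, and put $\bar f=\int_0^1\mathbb Ef(t)\,dt$. Let $\psi$ be a smooth, compactly supported probability density. For every $\beta_0,\gamma>0$ there is a neighborhood $\mathcal V$ of $\beta_0$, with $\beta_0$ removed if it is resonant, such that*
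$$
\Pr\Big(\Big|\frac1m\sum_{j<m}(f*\psi)(\phi+j\beta)-\bar f\Big|>\gamma\Big)\longrightarrow0,
$$
*uniformly in $\phi$ and in $\beta$ ranging over any compact subset of $\mathcal V$.*

*Proof.* Put $u_\xi=\int_0^1f(s)e(-\xi s)\,ds$. Let $\Pi_\xi$ be the orthogonal projection onto $\{u:u\circ S=e(\xi)u\}$, and put $a(\xi)=\|\Pi_\xi u_\xi\|_2$. The function $a$ is bounded and vanishes outside $\Lambda$. By ergodicity, $|\Pi_\xi u_\xi|=a(\xi)$ almost surely.

Distinct eigenspaces are orthogonal. Bessel's inequality therefore gives
$$
a(\xi)\le\|\Pi_\xi u_{\xi_0}\|_2+\|u_\xi-u_{\xi_0}\|_2\longrightarrow0\qquad(\xi\to\xi_0,\ \xi\ne\xi_0).
$$
The Fourier transform $\hat\psi$ decays rapidly. Hence
$$
\zeta(\beta)=\sum_{k\ne0}|\hat\psi(k/\beta)|\,a(k/\beta)
$$
tends to zero as $\beta\to\beta_0$ with $\beta\ne\beta_0$. Also $\zeta(\beta_0)=0$ if $\beta_0$ is nonresonant. Choose $\mathcal V$ so that $\zeta<\gamma$ on it.

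For uniformity it suffices to treat sequences $\beta_m\to\beta\in\mathcal V$ and $\phi_m\in[0,1)$. Put $T=\lfloor m\beta_m\rfloor$ and
$$
\hat f_T(\xi)=\frac1T\int_0^Tf(s)e(-\xi s)\,ds=\frac1T\sum_{l<T}e(-\xi l)\,u_\xi\circ S^l .
$$
Up to a boundary term $O(1/m)$, the average in the lemma equals $m^{-1}\int_0^Tf(s)\sum_{j\in\mathbb Z}\psi(\phi_m+j\beta_m-s)\,ds$. By Poisson summation, it equals
$$
\sum_{k\in\mathbb Z}\hat\psi(k/\beta_m)\,e(k\phi_m/\beta_m)\,\hat f_T(k/\beta_m)+O(1/m). \tag{B.1}
$$
The term $k=0$ tends to $\bar f$ in $L^2$, by the mean ergodic theorem.

Let $\xi_m\to\xi$. In $\hat f_T(\xi_m)$ we may replace $u_{\xi_m}$ by $u_\xi$ with error $o(1)$. The component $\Pi_\xi u_\xi$ then contributes at most $a(\xi)$ in modulus, almost surely.

The spectral measure of $u_\xi-\Pi_\xi u_\xi$ has no atom at $\xi$ modulo 1. At every other point $\lambda\in\mathbb T$, we have $T^{-1}\sum_{l<T}e((\lambda-\xi_m)l)\to0$. By the spectral theorem and dominated convergence, this second component contributes $o(1)$ in $L^2$.

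The terms of (B.1) are uniformly $O(k^{-2})$. So its distance from $\bar f$ is at most $\zeta(\beta)$ plus a variable that tends to zero in $L^2$. Since $\zeta(\beta)<\gamma$, the lemma follows. ∎

### B. The Direct Bound

**Lemma B.2.** *Let $(\Theta,\mathbf X)$ be admissible and $0<R<I_{\alpha_0}(\Theta,\mathbf X)$. There are a constant $c_0$ and a neighborhood $\mathcal U$ of $\alpha_0$, with $\alpha_0$ removed if it is resonant, with the following property. For every compact interval $J\subset\mathcal U$, possibly a single point, $R$ is achievable over $J\times\mathbb T$ with at most $c_0(1+n|J|)$ labels. If $\mathbf X$ is independent of $\Theta$, one label suffices.*

*Proof.* **Step 1: a bounded metric.** We make three approximations, each with arbitrarily small loss. All three preserve independence of $\mathbf X$ and $\Theta$ when it holds.

First, replace $\mathbf X$ by a finite-valued function of itself that is close in $L^2$ and has $\mathbb E\|\mathbf X\|^2<LP$. Lemma A.1 controls the loss.

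Second, replace its conditional law $\mu_\theta$ by the average over the half-open dyadic arc of a high level that contains $\theta$. This preserves the power. The averages converge to $\mu_\theta$ almost everywhere, and mutual information is bounded and continuous in a law on a fixed finite set.

Third, let $\Theta'$ be the dyadic arc of a still higher level that contains $\Theta$. By martingale convergence we may assume $I(\mathbf X;\mathbf Y\mid\Theta')>LR$, where $\mathbf Y=\mathbf X+\mathbf Z$ at ratio $\alpha_0$.

For small $\tau>0$ and $\mu_\theta(x)>0$, define
$$
\imath(\theta,x,y)=\log\Big(\tau+(1-\tau)\frac{\Pr(\mathbf X=x\mid\mathbf Y=y,\ \Theta'\ni\theta)}{\mu_\theta(x)}\Big).
$$
This function is bounded and satisfies
$$
\sum_x\mu_\theta(x)\exp\imath(\theta,x,y)=1. \tag{B.2}
$$
Put
$$
F(\theta,w)=\sum_x\mu_\theta(x)\,\mathbb E\,\imath(\theta,x,x+w+\mathbf N),\qquad \mathsf P(\theta)=\sum_x\mu_\theta(x)\|x\|^2 .
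$$
Both are bounded step functions of $\theta$, and $F$ is continuous in $w$. The mean of $\imath$ is at least $I(\mathbf X;\mathbf Y\mid\Theta')+\log(1-\tau)$. So for suitable $\tau,\gamma>0$,
$$
\int_0^1\mathbb EF(\theta,\mathbf W_{\theta,\alpha_0})\,d\theta>LR+3\gamma,\qquad\int_0^1\mathsf P<LP-3\gamma. \tag{B.3}
$$

**Step 2: tolerance to clock error.** Define
$$
f_-(t)=\inf F(s',\mathbf W_{s,\alpha}),\qquad f_+(t)=\sup\mathsf P(s'),
$$
with the extrema taken over $|s-t|<3\rho$, $|s'-t|<3\rho$ and $|\alpha-\alpha_0|<\rho$. Right-continuity allows us to restrict them to rational points, so $f_\pm$ are jointly measurable.

As $\rho\downarrow0$, these functions converge boundedly to $F(t,\mathbf W_{t,\alpha_0})$ and $\mathsf P(t)$, for each path and all but countably many $t$. Fix $\rho$ such that $\bar f_->LR+3\gamma$ and $\bar f_+<LP-3\gamma$. Take $\psi$ supported in $(-\rho,\rho)$.

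Say that a nominal clock $(\alpha',\phi')$ *tracks* $(\alpha,\phi)$ if $n|\alpha'-\alpha|\le\rho$ and $\phi'$ is within $\rho$ of $\phi$ in $\mathbb T$. For $jL\le n$, its block times $t'_j$ are then within $2\rho$ of $t_j$ in $\mathbb T$. So for $|\alpha-\alpha_0|<\rho$,
$$
F(t'_j,\mathbf W_{t_j,\alpha})\ge(f_-*\psi)(t_j),\qquad \mathsf P(t'_j)\le(f_+*\psi)(t_j).
$$

Let $mL\le n$ and $m\to\infty$. Call an interference vector $w=(w_j)_{j<m}$ *good* for a nominal clock if
$$
\|w\|\le n\quad\text{and}\quad\frac1m\sum_jF(t'_j,w_j)\ge LR+2\gamma .
$$
Apply Lemma B.1 to $f_\pm$ with $\beta_0=L\alpha_0$, and apply Markov's inequality to $\|w\|^2$. We obtain $\mathcal U$ such that two statements hold uniformly on $J\times\mathbb T$:

- With probability tending to 1, the interference is good simultaneously for all nominal clocks that track the true one.
- For large $m$, every nominal clock in $J\times\mathbb T$ satisfies $m^{-1}\sum_j\mathsf P(t'_j)\le LP-2\gamma$.

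**Step 3: random codes.** Let $\mathcal G\subset J\times\mathbb T$ be a grid with spacings at most $\rho/(2n)$ and $\rho/2$. It can be chosen with $|\mathcal G|\le c_0(1+n|J|)$, where $c_0$ depends only on $\rho$. The helper names a grid clock that tracks the true clock. Assume for now that the decoder also knows this label.

For each grid clock, draw $M=\lceil\exp(mLR)\rceil$ independent codewords, each with independent blocks of laws $\mu_{t'_j}$. If the selected word has energy above $m(LP-\gamma)$, send zero. The decoder seeks a unique word satisfying
$$
\sum_j\imath(t'_j,x_j,y_j)>m(LR+\gamma). \tag{B.4}
$$
If $\mu_\theta$ does not depend on $\theta$, use one codebook and no label. In that case the decoder seeks a unique word that satisfies (B.4) for some grid clock.

Fix a good $w$. By Chebyshev's inequality, the selected word violates the energy bound or fails (B.4) with probability $O(1/m)$. By (B.2) and Markov's inequality, some other word passes with probability at most $|\mathcal G|M\exp(-m(LR+\gamma))$. With $m$ of order $n$, the ensemble error therefore tends to zero uniformly over grid clocks and their good vectors.

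**Step 4: a deterministic code.** We use Ahlswede's elimination technique [12]. Draw $n^3$ independent copies of the construction. Each good set has a $(1/n)$-net of at most $(1+2n^2)^n$ points.

At a given net point, Hoeffding's inequality shows that the error averaged over the copies exceeds its mean by $n^{-1/2}$ with probability at most $\exp(-2n^2)$. Thus one realization of the copies works at all net points of all grid clocks. The error probability of a fixed code is 1-Lipschitz in $w$, by Pinsker's inequality for Gaussian shifts. The realization therefore works for all good vectors.

Make the index of the copy part of the message. Append this index, and the label if there is one, using $O(\log n)$ symbols $\pm n^{1/4}$. Their total energy is $o(n)$, and each sign is received incorrectly with probability at most $(1+v)n^{-1/2}$. Taking $mL=n-O(\log n)$ gives the required code, whose decoder uses only the channel output. ∎

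### C. The Converse Bound

Conditioning on correct decoding, and recovering a conditional independence in the limit, follows the change-of-measure method of [13], [14].

Fix $L$ and consider a sequence of codes whose lengths tend to infinity. Pad them with zeros so that $n=mL$. The $r$th code has $M$ messages and is used at a clock $(\alpha_r,\phi_r)$, where $\alpha_r\to\alpha>0$.

The transmitted word is $x(U,V)$. Here $U$ is the message and $V$ is a function of $(U,Z)$ with at most $K$ values, such as a feedback transcript. Let $\mathcal E$ be the event of correct decoding, and put $\bar\eta_L=\sup_{\alpha'\le\alpha+1}\eta_L(\alpha')$.

**Lemma B.3.** *Suppose that $\Pr(\mathcal E)\ge c>0$ and that the empirical law of $(t_j)_{j<m}$ on $\mathbb T$ tends to the uniform law. Suppose also that one of the following holds:*

*(i) $K=1$ and $\Pr(\mathcal E)\to1$;*

*(ii) $K=1$ and $W$ is weakly mixing;*

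*(iii) $K=O(n)$ and $W$ has finite range.*

*Then $\limsup n^{-1}\log M\le A_L(\alpha)+\bar\eta_L/c$. One may replace $A_L$ by $B_L$ if, in addition,*
$$
\frac1m\sum_je\big(kt_j+\langle y,\mathbf X_j\rangle\big)\to0\ \text{ in probability, for all integers }k\ne0\text{ and all }y\in\mathbb Q^L. \tag{B.5}
$$

*Proof.* A tilde denotes conditioning on $\mathcal E$. Let $Q$ be an independent uniform block index. We have $\tilde{\mathbb E}\|\mathbf X_Q\|^2\le LP$ and $\tilde{\mathbb E}\|\mathbf Z_Q\|^2\le L(1+v)/c$.

Pass to a subsequence that attains the limit superior and along which the conditional law of $(t_Q\bmod1,\mathbf X_Q,\mathbf Z_Q)$ converges weakly. Call the limit $(\Theta,\mathbf X,\mathbf Z)$. The pair $(\Theta,\mathbf X)$ is admissible. Under (B.5) its characteristic function factors, so $\mathbf X$ is independent of $\Theta$.

**Step 1: given $(\Theta,\mathbf X)$, the vector $\mathbf Z$ has density $p_{\Theta,\alpha}$.** Let $\chi$ be bounded and continuous, and let $g$ be bounded and Lipschitz. Put $\bar g(t,\alpha')=\int g\,p_{t,\alpha'}$ and
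$$
\Sigma=\frac1m\sum_j\chi(t_j,\mathbf X_j)\big[g(\mathbf Z_j)-\bar g(t_j,\alpha_r)\big].
$$
By (R) and the mapping theorem, $\tilde{\mathbb E}\Sigma$ tends to $\mathbb E\,\chi(\Theta,\mathbf X)[g(\mathbf Z)-\bar g(\Theta,\alpha)]$. It suffices to prove that $\tilde{\mathbb E}\Sigma\to0$.

In case (i), $\Sigma$ is bounded and has mean zero, and $\Pr(\mathcal E)\to1$.

In case (ii), condition on $U$ and put $g_1(w)=\mathbb Eg(w+\mathbf N)$. Then
$$
\mathbb E\Sigma^2\le O(1/m)+\frac{\|\chi\|_\infty^2}{m^2}\sum_{j,j'}\big|\mathrm{Cov}\big(g_1(\mathbf W_{t_j,\alpha_r}),\,g_1(\mathbf W_{t_{j'},\alpha_r})\big)\big|.
$$
We can write $g_1(\mathbf W_{t_j,\alpha_r})=u_j\circ S^{k_j}$ with $k_j=\lfloor t_j\rfloor$. By (R), the $u_j$ lie in a fixed totally bounded subset of $L^2$. With arbitrarily small error we may therefore take them from a finite set. Each difference $k_j-k_{j'}$ has size $O(m)$ and occurs $O(m)$ times. Weak mixing now gives $\mathbb E\Sigma^2\to0$.

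In case (iii), let $\Sigma_l$ be the same sum formed with the word $x(U,l)$ for a fixed $l$. Given $U$, it is an average of bounded, centered, finitely dependent terms, so $\mathbb E\Sigma_l^4=O(m^{-2})$. Hence $\mathbb E\Sigma^4\le\sum_l\mathbb E\Sigma_l^4=O(K/m^2)\to0$.

In the last two cases, the bound $\tilde{\mathbb E}|\Sigma|\le\mathbb E|\Sigma|/c$ finishes the step.

**Step 2: the entropy bound.** Given $\mathcal E$, the message is a function of $Y$, and each of its values has probability at most $1/(cM)$. Therefore
$$
\log(cM)\le\tilde h(Y)-\tilde h(Y\mid U),\qquad
\tilde h(Y\mid U)\ge\tilde h(Z\mid U,V)\ge\tilde h(Z\mid U)-\log K .
$$
Let $p$ be the unconditional density of $Z$. The conditional law of $(U,Z)$ has divergence at most $\log(1/c)$ from the original product law. Hence
$$
\tilde h(Z\mid U)\ge-\tilde{\mathbb E}\log p(Z)+\log c .
$$

Put $\Gamma=\log p(Z)-\sum_j\log p_{t_j,\alpha_r}(\mathbf Z_j)$. By (2), $\mathbb E\Gamma\le n\bar\eta_L$ for large $r$. Also $\mathbb E(-\Gamma)^+\le\mathbb E\exp(-\Gamma)\le1$. Thus $\tilde{\mathbb E}\Gamma\le(n\bar\eta_L+1)/c$.

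Combine these bounds with $\tilde h(Y)\le m\,\tilde h(\mathbf Y_Q\mid t_Q\bmod 1)$ to get
$$
\frac{\log M}n\le\frac1L\Big[\tilde h(\mathbf Y_Q\mid t_Q\bmod1)+\tilde{\mathbb E}\log p_{t_Q,\alpha_r}(\mathbf Z_Q)\Big]+\frac{\bar\eta_L}c+o(1). \tag{B.6}
$$

**Step 3: the limit.** Let $\nu$ be the law with density $2^{-L}\exp(-\sum_i|y_i|)$. For any joint law of a phase and an integrable output vector,
$$
h(\mathbf Y\mid\Theta)=L\log2+\mathbb E\sum_i|Y_i|-D(P_{\Theta\mathbf Y}\,\|\,P_\Theta\otimes\nu).
$$
Along our subsequence the first moments converge, because the second moments are bounded. Divergence is jointly lower semicontinuous under weak convergence [15]. So the first term in the bracket of (B.6) has limit superior at most $h(\mathbf X+\mathbf Z\mid\Theta)$.

The function $-\log p_{t,\alpha'}(z)$ is nonnegative. By (R), it is continuous at $(\theta,\alpha,z)$ for every $z$ and almost every $\theta$. The mapping theorem and Fatou's lemma, together with Step 1, show that the second term has limit superior at most $-h(\mathbf Z\mid\Theta)$.

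By Step 1, the sum of these two bounds is $L\,I_\alpha(\Theta,\mathbf X)$. This proves both claims. ∎

### D. Completing the Proof

Let $0<R<\overline C(\alpha)$. Choose $L$ and an admissible pair with $I_\alpha>R$. Lemma B.2, with $J$ a single point, gives $C(\alpha',\phi)\ge R$ for every $\alpha'\in\mathcal U$ and every $\phi$. This proves the lower bounds in (a) and (b).

For the upper bounds, let $\alpha_r\to\alpha$, where either $\alpha_r\ne\alpha$ for all $r$, or $\alpha_r=\alpha$ is irrational. Suppose $R<C(\alpha_r,\phi_r)$ for all $r$, and fix $L$.

For each integer $k\ne0$ we have $kL\alpha_r\notin\mathbb Z$ when $r$ is large. Choose the $r$th code with rate at least $R$ and error at most $1/r$. Choose it so long that $|m^{-1}\sum_je(kt_j)|\le1/r$ for all $|k|\le r$ with $kL\alpha_r\notin\mathbb Z$.

By Weyl's criterion, Lemma B.3(i) applies and gives $R\le\overline C(\alpha)+2\bar\eta_L$. Letting $L\to\infty$ proves (a) and (b).

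For (c), the times $t_j$ are equidistributed at every irrational ratio. Apply Lemma B.3(ii) and let $L\to\infty$. ∎

## Appendix C: Proof of Theorem 3

### A. Converse

Fix $J\ni\alpha$ and $\kappa$, and run the codes at the clock $(\alpha,0)$. A helper's label is then fixed, so Lemma B.3(i) applies. For feedback codes, Lemma B.3(iii) applies. Letting $L\to\infty$ shows that both capacities are at most $\overline C(\alpha)$.

Now let $\kappa_r\to0$, and let $R$ be below the capacity in question along a subsequence. Choose the $r$th code with rate at least $R$, worst-case error at most $1/r$, and $n|J_r|\ge r$. Then $K/(n|J_r|)\to0$.

Fix $L$ and pad to length $mL$. Enumerate the pairs in (B.5) as $(k_i,y_i)_{i\ge1}$, and define
$$
\Omega(a)=\sum_i2^{-i}\,\frac1M\sum_u\sum_{l=1}^K\Big|\frac1m\sum_je\big(k_ijLa+\langle y_i,x_j(u,l)\rangle\big)\Big|^2 .
$$
For each $i$, the frequencies $k_ijL$ are distinct integers. By Parseval's identity, the integral of $\Omega$ over a unit interval is $K/m$. Hence, once $|J_r|\le1$, some $\alpha_r\in J_r$ satisfies
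$$
\Omega(\alpha_r)\le\frac K{m|J_r|}\longrightarrow0 .
$$

Run the code at the clock $(\alpha_r,0)$. Since $\Omega$ sums over all $l$, condition (B.5) holds whichever label or transcript occurs. Taking $y=0$ in (B.5) gives equidistribution of the $t_j$.

Lemma B.3, in case (i) for labels and case (iii) for feedback, now gives $R\le B_L(\alpha)+2\bar\eta_L$. Letting $L\to\infty$ yields $R\le\underline C(\alpha)$.

### B. Achievability with Labels

Let $0<R<\underline C(\alpha)$. By Lemma B.2, $R$ is achievable on all sufficiently short $J\ni\alpha$ with one label, and hence with no feedback.

Let $0<R<\overline C(\alpha)$. The same lemma achieves $R$ on all sufficiently short $J\ni\alpha$ whenever $\kappa>c_0$, and $c_0$ does not depend on $J$.

It remains to achieve $\overline C(\alpha)$ with feedback.

### C. Achievability with Feedback

Assume that $W$ has finite range. Write $\alpha_0$ for the ratio in the theorem and $(\alpha,\phi)$ for the true clock. Fix $L$, an admissible pair, and $0<R<I_{\alpha_0}$. The receiver will estimate the clock from sample cyclic moments, a standard device in cyclostationary signal processing [16].

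**Step 1: what must be estimated.** For real, bounded, Lipschitz $g$, put $\hat g_k=\int_0^1\bar g(\theta,\alpha_0)e(-k\theta)\,d\theta$. Let $\mathcal K$ be the set of $k\ge1$ such that $\hat g_k\ne0$ for some $g$.

If $\mathcal K$ is empty, then $p_{\theta,\alpha_0}$ is the same density for almost all $\theta$. Making $\mathbf X$ independent of $\Theta$, with the same marginal law, then cannot decrease $I_{\alpha_0}$. In this case no feedback is needed.

Otherwise let $q=\gcd\mathcal K$. Testing against a countable determining class of functions shows that $p_{\theta+1/q,\alpha_0}=p_{\theta,\alpha_0}$ almost everywhere.

The quantity $\mathbb EF(\theta',\mathbf W_{\theta,\alpha_0})$ depends on $\theta$ only through $p_{\theta,\alpha_0}$. So (B.3) also holds for each function $F(\cdot+s/q,\cdot)$, $0\le s<q$. Apply Step 2 of Lemma B.2 to these $q$ functions with a common $\rho$. It is then enough for the nominal clock to track the offset modulo $1/q$.

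**Step 2: the statistic.** Fix a small $\tau'>0$. The transmitter is silent during the first $m'=\lfloor\tau'n/L\rfloor$ blocks. For $k\in\mathcal K$ and a function $g$ with $\hat g_k\ne0$, the receiver computes
$$
\Phi(a)=\frac1{m'}\sum_{j<m'}g(\mathbf Z_j)\,e(-kjLa),\qquad a\in J .
$$
Put $\mathsf D(x)=(1/m')\sum_{j<m'}e(jx)$. We claim that for each $\delta>0$ and all sufficiently short $J\ni\alpha_0$,
$$
\sup_{a\in J}\big|\Phi(a)-\hat g_k\,e(k\phi)\,\mathsf D(kL(\alpha-a))\big|\le\delta \tag{C.1}
$$
with probability tending to 1, uniformly over the true clock.

By finite dependence, $\mathbb E|\Phi(a)-\mathbb E\Phi(a)|^4=O(n^{-2})$. Both $\Phi$ and $\mathbb E\Phi$ are $O(n)$-Lipschitz. A union bound over $O(n)$ points therefore gives $\sup_a|\Phi-\mathbb E\Phi|\le\delta/3$ with probability $1-O(1/n)$.

To evaluate $\mathbb E\Phi$, form upper and lower envelopes of $\bar g$ as in Step 2 of Lemma B.2. Smooth them and approximate them uniformly by trigonometric polynomials. By (R), this gives polynomials $T_\pm$ such that
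$$
T_-\le\bar g(\cdot,\alpha)\le T_+\ \text{ for all }\alpha\text{ near }\alpha_0,\qquad\int_0^1(T_+-T_-)<\delta/4 .
$$

Replacing $\bar g$ by $T_-$ changes $\mathbb E\Phi$ by at most $(1/m')\sum_j(T_+-T_-)(t_j)$. Since $\alpha_0$ is irrational, this is at most $\delta/4+O(1/n)$ when $J$ is short.

Harmonic $k'$ of $T_-$ contributes its coefficient times $e(k'\phi)\,\mathsf D(L(k'\alpha-ka))$. For each of the finitely many $k'\ne k$, this is $O(1/n)$ when $J$ is short, because $L(k'-k)\alpha_0\notin\mathbb Z$. The coefficient for $k'=k$ is within $\delta/4$ of $\hat g_k$. This proves (C.1).

**Step 3: estimation and transmission.** Take $kL|J|\le1/2$, and let $\hat\alpha$ maximize $|\Phi|$ on $J$. Comparing with $a=\alpha$ in (C.1) gives
$$
|\mathsf D(kL(\alpha-\hat\alpha))|\ge1-2\delta/|\hat g_k| .
$$
We have $|\mathsf D(x)|=|\sin\pi m'x|/(m'|\sin\pi x|)$. So a small $\delta$ makes $m'|\alpha-\hat\alpha|$ as small as we wish. By (C.1), it also makes $\Phi(\hat\alpha)/\hat g_k$ as close as we wish to $e(k\phi)$.

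Repeat this for finitely many $k\in\mathcal K$ whose greatest common divisor is $q$. Bézout's identity then gives an arbitrarily accurate estimate of $e(q\phi)$.

Choose $\delta$ so that the ratio is estimated within $\rho/(2n)$, and the phase at the end of the silence is estimated within $\rho/2$ modulo $1/q$. The receiver returns the nearest point of $\mathcal G$, which is one of at most $c_0(1+n|J|)$ symbols. This point tracks the clock modulo $1/q$.

Use the code of Lemma B.2 for the rest of the block. The returned symbol depends on the interference. This causes no difficulty, because the interference is good simultaneously for all tracking clocks, and the message and the remaining thermal noise are independent of both.

The rate is $(1-\tau')R$, and it is achieved whenever $\kappa>c_0$ and $J$ is short enough. Letting $\tau'\downarrow0$ and $R\uparrow\overline C(\alpha_0)$ completes the proof. ∎
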